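\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SA}{\mathcal{S}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Noise-Induced Drift on Singular Constraint Sets:\\ Stochastic Approximation with Tame Losses\\ and Hessian-Dominated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic approximation in which the projection onto a constraint set is replaced by one noisy gradient step on a nonnegative loss vanishing on that set. The noise drives a slow motion along the set, whose classical description requires a nondegenerate manifold of zeros. We remove this requirement for $C^4$ losses that are real analytic or definable in an o-minimal structure. The noise must have moments of all orders and a regular covariance dominated by the Hessian, as label noise does. For power law step sizes, bounded iterates that approach the set almost surely track a projected differential inclusion with an explicit drift, at singular points as well as regular ones. For small constant steps the same holds in probability. When the covariance is a fixed multiple of the Hessian on the set, such iterates of stochastic gradient descent with steps $k^{-\beta}$, $0<\beta\le 1/2$, accumulate only at constrained critical points of the total noise variance.
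\end{abstract}

\section{Introduction}

The scheme of Robbins and Monro \cite{RM} follows a vector field $H$ that can be observed only with noise. If the answer has to lie in a set $\SA\subset\R^n$, one can project onto $\SA$ after each step, but this may cost more than the rest of the algorithm. Building on \cite{MB}, Shah \cite{Shah} proposed to use instead a single step of a map $f$ whose iterates approach $\SA$:
\begin{equation}\label{shah}
x_{k+1}=(1-\gamma_k)x_k+\gamma_kf(x_k)+a_k(H(x_k)+M_{k+1}),\qquad a_k=o(\gamma_k).
\end{equation}
One aim of that work was an ODE method for sets that are not manifolds. Its theorem for such sets assumes that $f$ is nonexpansive, that nearby points have unique projections, and that the total displacement caused by $f$ over a window of time tends to zero. The last condition excludes a constraint that exerts any force in the limit.

A constraint set is usually given as the zero set of a loss $\phi\ge0$, such as a sum of squared residuals. Then $f=\mathrm{id}-\nabla\phi$ is the natural choice, and the residuals may themselves be sampled or measured with error. Thus (\ref{shah}) becomes
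\begin{equation}\label{alg}
x_{k+1}=x_k-\gamma_k(\nabla\phi(x_k)+\zeta_{k+1})+a_k(H(x_k)+M_{k+1}).
\end{equation}
For $a_k=0$ this is stochastic gradient descent (SGD) near a set of minimizers. The noise $\zeta$ has mean zero, yet it moves the iterates along $\SA$ by an amount of order $\gamma_k^2$ per step. We ask what the resulting motion is.

The answer is known under the \emph{Morse--Bott condition}, which says that $\SA$ is a manifold and that $\nabla^2\phi$ is positive definite in its normal directions. It comes from Katzenberger's theorem \cite{Katz}, applied to SGD by Li, Wang and Arora \cite{LWA} and to further noise models in \cite{SSP}. For label noise the limit is the gradient flow of the trace of the Hessian on $\SA$. The method applies It\^o's formula to the limit map of the gradient flow of $\phi$. Near a singular point of $\SA$ that map need not be continuous, so the process has to be stopped before it gets there. Recent work on inexact retractions \cite{CHH} and on penalty methods \cite{AW} also assumes regular constraints. But singular points are often the destination: the motion can reach them in finite time (Example \ref{ex:cusp}), and they can be its only limit points (Example \ref{ex:mf}).

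Our first contribution is a limit theorem with no geometric or nondegeneracy condition on $\SA$. We assume that $\phi$ is $C^4$ and tame (defined below), that the noise has all moments, and that its covariance $\Gamma$ is regular and dominated by the Hessian in the sense of (A3). We measure time by $\sum(a_k+\gamma_k^2)$ and put $\rho=\lim\gamma_k^2/(a_k+\gamma_k^2)$. Theorem \ref{main} shows that, for power law or small constant steps, bounded iterates near $\SA$ track
\[
\dot z\in(1-\rho)H(z)-\tfrac{\rho}{2}\nabla^3\phi(z)[\Sigma(z)]-\NC(z),\qquad z\in\SA .
\]
Here $\Sigma$ solves a Lyapunov equation and $\NC$ is a cone of normal forces. The set may have corners, cusps and crossings, and the Hessian may change rank or vanish on it. Every closed semialgebraic set occurs in this way.

Our second contribution concerns the long run, when $H$ is a tame gradient field and $\Gamma$ is a fixed multiple of the Hessian on $\SA$. Theorem \ref{select} identifies the function whose critical points attract bounded iterates that approach $\SA$. Theorem \ref{stable} shows that the iterates are bounded and approach $\SA$ with high probability, if they start with small steps near a compact sublevel set of that function on $\SA$. For online maximum likelihood in a well-specified model satisfying the conditions of Example \ref{ex:ml}, with steps $k^{-\beta}$ and $0<\beta\le1/2$, the function is a multiple of the trace of the Fisher information.

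Two earlier works dispense with the Morse--Bott condition and are closest to ours. Damian, Ma and Lee \cite{DML} show, under a \L ojasiewicz inequality, that SGD with label noise finds an approximate stationary point of a regularized loss. They do not derive a limiting dynamics on $\SA$. Larsson \cite{Larsson} studies Langevin dynamics for analytic losses. His noise is isotropic, so that regime is complementary to ours. Our domination condition excludes tangential noise, which \cite{Katz} allows on nondegenerate manifolds. Example \ref{ex:fail} shows that the condition cannot simply be dropped.

The idea of subtracting an Ornstein--Uhlenbeck process from the iterates comes from \cite{BGVV,DML}. Stratifications were used to analyze stochastic approximation in \cite{DDKL}, and Thom's condition was applied to limits of gradients in \cite{Sch}. The new step is to control the Ornstein--Uhlenbeck process for the whole slow time scale, although its matrix has no spectral gap and depends on the process itself. We damp it in proportion to the distance travelled and measure it in a norm defined by its own semigroup.

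Section 2 contains the limit theorem and its proof. Section 3 treats limit points, stability and examples, and Section 4 lists open questions. We first collect the notation and the results that we quote.

We write $|\cdot|$ for Euclidean and operator norms, $\Delta\phi=\operatorname{tr}\nabla^2\phi$, and $\nabla^3\phi[S]=\sum_{i,j}S_{ij}\nabla\partial_i\partial_j\phi$. Balls are closed. Fix an o-minimal structure on the real field \cite{vdDM}. A function is \emph{tame} if its restriction to every ball is definable. The structure $\R_{\mathrm{an},\exp}$ covers real analytic functions, semialgebraic functions and their compositions. Let $\phi\ge0$ be tame and $C^1$, let $\SA=\phi^{-1}(0)$, and let $B$ be a ball.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Kurdyka--\L ojasiewicz inequality} \cite{Kur,ABRS}. There are $c>0$ and a continuous, increasing, concave function $\psi$ on $[0,c)$, of class $C^1$ on $(0,c)$ with $\psi(0)=0$, such that $\psi'(\phi)|\nabla\phi|\ge1$ on $B\cap\{0<\phi<c\}$. Since $t\psi'(t)\le\psi(t)$, it follows that $\phi\le\psi(\phi)|\nabla\phi|$ on $B\cap\{\phi<c\}$.

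\item \emph{Thom's condition} \cite{Loi}. The set $\SA\cap B$ is a finite disjoint union of definable embedded $C^1$ manifolds, called strata, with the following property. Every limit of $\nabla\phi(x)/|\nabla\phi(x)|$ as $x\to p\in\SA\cap B$ is orthogonal to the tangent space $T_p$ of the stratum through $p$. (Take a Thom $(a_\phi)$ stratification of a larger ball and subdivide its trace on $\SA\cap B$. By density, limits along the open strata give all the limits.) Also, a definable $C^1$ function has finitely many critical values on each stratum \cite{vdDM}.

\item \emph{Fefferman--Phong decomposition} \cite{FP,Guan}. A nonnegative $C^4$ function on $\R^n$ with compact support is a finite sum of squares of $C^{1,1}$ functions.

\item \emph{Rosenthal's inequality} \cite[Section 2.4]{HH}. For martingale differences $D_k$ and $q\ge2$,
\[
\E\max_l\Big|\sum_{k\le l}D_k\Big|^q\le C_q\,\E\Big(\sum_k\E[|D_k|^2\,|\,\F_{k-1}]\Big)^{q/2}+C_q\sum_k\E|D_k|^q .
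\]
\end{enumerate}

\section{Stochastic Approximation on Singular Sets}

Consider (\ref{alg}), adapted to a filtration $\{\F_k\}$, and write $\E_k=\E[\,\cdot\,|\F_k]$. Put $s_k=a_k+\gamma_k^2$ and $t_k=\sum_{i<k}s_i$. Let $\bar x(\cdot)$ be the piecewise linear path with $\bar x(t_k)=x_k$. Our assumptions are as follows.

\begin{enumerate}[label=(A\arabic*)]
\item The loss $\phi:\R^n\to[0,\infty)$ is tame and $C^4$, the set $\SA=\phi^{-1}(0)$ is nonempty, and $H$ is continuous.

\item $\E_k\zeta_{k+1}=\E_kM_{k+1}=0$. For each ball $B$ and each $q\ge 2$, the moments $\E_k[|\zeta_{k+1}|^q+|M_{k+1}|^q]$ are bounded by one constant on the events $\{x_k\in B\}$.

\item $\E_k[\zeta_{k+1}\zeta_{k+1}^T]=\Gamma(x_k)$ for a positive semidefinite matrix function $\Gamma$. On each ball, the functions $x\mapsto(v^T\Gamma(x)v)^{1/2}$ with $|v|=1$ are uniformly Lipschitz, and there are $K,K'>0$ such that
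\[
\Gamma(x)\preceq K\,\nabla^2\phi(x)+K'\sqrt{\phi(x)}\,I .
\]

\item $\gamma_k=\gamma_0(k+1)^{-\beta}$ and $a_k=a_0(k+1)^{-\alpha}$, where $\gamma_0>0$, $a_0\ge0$, $0<\beta<\alpha$ and $\sum_ks_k=\infty$. We put $\rho=\lim\gamma_k^2/s_k\in[0,1]$.
\end{enumerate}

Proposition \ref{bern} gives a simple test for (A3). If $\sum\gamma_k^2<\infty$, as in \cite{Shah}, then $\rho=0$. Plain SGD with $\beta\le1/2$ has $\rho=1$.

\begin{defn}
For $p\in\SA$, let $\NC(p)$ be the closed convex cone generated by $0$ and all limits of $\nabla\phi(x)/|\nabla\phi(x)|$ as $x\to p$. With $G=\nabla^2\phi(p)\succeq0$, the \emph{noise-induced drift} is
\[
b(p)=-\tfrac12\nabla^3\phi(p)[\Sigma(p)],\qquad \Sigma(p)=\int_0^\infty e^{-tG}\,\Gamma(p)\,e^{-tG}\,dt .
\]
A \emph{solution} is an absolutely continuous curve $z$ in $\SA$ such that, for almost every $t$,
\begin{equation}\label{incl}
\dot z\in(1-\rho)H(z)+\rho\,b(z)-\NC(z).
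\end{equation}
\end{defn}

Since $\Gamma(p)\preceq KG$, the integral converges, $\Sigma\preceq\frac K2I$, and $G\Sigma+\Sigma G=\Gamma$. This Lyapunov equation has other solutions when $G$ is singular. The next lemma shows that the choice does not matter.

\begin{lem}\label{geom}
\begin{enumerate}[label=(\roman*)]
\item If $S$ is symmetric and $GS+SG=\rho\Gamma(p)$, then
\[
-\tfrac12\nabla^3\phi(p)[S]-\NC(p)=\rho\,b(p)-\NC(p).
\]
\item For almost every $t$, a solution satisfies $\dot z\perp\NC(z)$, and $\dot z$ is the orthogonal projection of $(1-\rho)H(z)+\rho b(z)$ onto $T_z$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The expansion $\nabla\phi(p+tv)=tGv+o(t)$ shows that $\NC(p)$ contains the subspace $\operatorname{range}G$. The matrix $D=S-\rho\Sigma$ satisfies $GD+DG=0$. In an eigenbasis of $G$, the entry $D_{ij}$ therefore vanishes unless both eigenvalues are zero. As $\phi\ge0$, the cubic form $\nabla^3\phi(p)$ vanishes on $\ker G$. By polarization $\nabla^3\phi(p)[D]$ is orthogonal to $\ker G$, so it lies in $\operatorname{range}G$.

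(ii) For each stratum, the set of times that $z$ spends in it has at most countably many isolated points. At its other points $\dot z\in T_z$ whenever $\dot z$ exists. By (F2), $\NC(z)\perp T_z$.
\end{proof}

Under the Morse--Bott condition $\NC$ is the normal space, and (\ref{incl}) is the ODE of \cite{Katz,LWA}. If $\phi$ is convex, then $\NC$ lies in the normal cone of $\SA$, so for $\rho=0$ our solutions solve the inclusion considered in \cite{Shah}.

\subsection{Convergence Analysis}

Let $\mathcal E$ be the event that $\sup_k|x_k|<\infty$ and $\phi(x_k)\to0$.

\begin{thm}\label{main}
Suppose (A1)--(A3) hold.
\begin{enumerate}[label=(\alph*)]
\item Assume (A4). Almost surely on $\mathcal E$, for every $T>0$ and every sequence $\tau_j\to\infty$, a subsequence of $\bar x(\tau_j+\cdot)$ converges uniformly on $[0,T]$ to a solution of (\ref{incl}).

\item Consider a sequence of schemes with the same $\phi,H,\Gamma$ and the same bounds in (A2). Let their steps be constants $\gamma,a$ with $\gamma\to0$, $a/\gamma\to0$ and $\gamma^2/(a+\gamma^2)\to\rho$, and let $x_0\to p\in\SA$ in probability. Suppose that all solutions starting at $p$ and defined on intervals $[0,T']$ with $T'\le T$ lie in one ball. Then
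\[
\inf_z\,\sup_{t\in[0,T]}|\bar x(t)-z(t)|\to0\quad\text{in probability},
\]
where the infimum is over the solutions of (\ref{incl}) on $[0,T]$ with $z(0)=p$.
\end{enumerate}
\end{thm}

The proof occupies the rest of this section. Fix a ball $B$ and numbers $T,L>0$. Let $B'$ be the concentric ball whose radius is larger by $2$. A \emph{run} is a stretch of (\ref{alg}), renumbered to begin at index and time $0$, with $x_0\in B$. Write
\[
\gamma=\gamma_0,\qquad \eps=s_0/\gamma\ge\gamma,\qquad N=\min\{k:t_k\ge T\}.
\]
We require deterministic steps with $\gamma/L\le\gamma_k\le\gamma$ and $s_0/L\le s_k\le s_0$ for $k<N$. The run ends at $m=\min\{k:k=N\text{ or }x_k\notin B\}$. Constants $C$ do not depend on the run, and $\eps$ is always taken sufficiently small. Thus
\begin{equation}\label{steps}
N\le C\gamma^{-2},\qquad \eps\gamma_k/L\le s_k\le L\eps\gamma_k,\qquad \sum_{k<N}\gamma_k\le C/\eps .
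\end{equation}
An event has \emph{overwhelming probability} if, given $\F_0$, its complement has probability at most $C_q\gamma^q$ for every $q$.

We begin by replacing the Hessian with a nearby matrix that has a Lipschitz factor.

\begin{lem}\label{root}
There is a Lipschitz matrix function $J$ on $B'$ such that $|\nabla^2\phi-J^TJ|\le C\sqrt\phi$ and $\Gamma\preceq CJ^TJ$.
\end{lem}

\begin{proof}
Apply (F3) to $\phi$ times a cutoff function. This gives $\phi=\frac12|c|^2$ near $B'$, with $c$ a $C^{1,1}$ map. Put $J_0=Dc$. Almost everywhere, $\nabla^2\phi-J_0^TJ_0=\sum_ic_i\nabla^2c_i$. By continuity, $|\nabla^2\phi-J_0^TJ_0|\le C\sqrt\phi$ on all of $B'$. By (A3), the function
\[
\eta(x)=\max_{|v|=1}\Big((v^T\Gamma(x)v)^{1/2}-\sqrt K\,|J_0(x)v|\Big)_+
\]
is Lipschitz and satisfies $\eta^2\le C\sqrt\phi$. Let $J$ be $J_0$ stacked above $\eta I$, so that $J^TJ=J_0^TJ_0+\eta^2I$. Both claims follow.
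\end{proof}

For $0<\mu\le1$ and an integer $r\ge2$, define
\[
A=J^TJ+\mu I,\qquad F_J(u)=\int_0^\infty|e^{-tA}u|^{2r}\,dt .
\]
Then $F_J^{1/2r}$ is a norm.

\begin{lem}\label{norm}
For $J,J'$ in a bounded set of matrices, and with $C$ independent of $\mu$,
\begin{align}
DF_J(u)[Au]&=|u|^{2r},\label{n1}\\
0\le F_J(u+h)-F_J(u)-DF_J(u)[h]&\le C\big(|u|^{2r-2}+|h|^{2r-2}\big)\,h^TA^{-1}h,\label{n2}\\
F_{J'}(u)^{1/2r}&\le\big(1+C\mu^{-3/4}|J-J'|\big)F_J(u)^{1/2r}.\label{n3}
\end{align}
\end{lem}

\begin{proof}
The left side of (\ref{n1}) is $-\int_0^\infty\frac{d}{dt}|e^{-tA}u|^{2r}dt$. For (\ref{n2}), apply the inequality
\[
0\le|v+w|^{2r}-|v|^{2r}-2r|v|^{2r-2}\langle v,w\rangle\le C(|v|^{2r-2}+|w|^{2r-2})|w|^2
\]
to $v=e^{-tA}u$ and $w=e^{-tA}h$, and use $\int_0^\infty|e^{-tA}h|^2dt=\frac12h^TA^{-1}h$.

For (\ref{n3}), write $A-A'=J^T(J-J')+(J-J')^TJ'$. The singular value decomposition gives $|e^{-tA}J^T|\le t^{-1/2}e^{-\mu t}$, and the same bound holds for $|J'e^{-tA'}|$. Hence
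\[
|e^{-tA'}-e^{-tA}|=\Big|\int_0^te^{-(t-s)A}(A-A')e^{-sA'}ds\Big|\le4\sqrt t\,e^{-\mu t}\,|J-J'| .
\]
The $L^{2r}$ norm of $\sqrt t\,e^{-\mu t}$ is $C\mu^{-1/2-1/2r}\le C\mu^{-3/4}$. Also $|u|\le CF_J(u)^{1/2r}$, because $A$ is bounded. Minkowski's inequality completes the proof.
\end{proof}

We now split the iterates as $x_k=y_k+u_k$, where the fluctuation $u_k$ absorbs the noise $\zeta$. Put
\[
\mu=\gamma^{0.6},\qquad J_k=J(y_k),\qquad A_k=J_k^TJ_k+\mu I .
\]
Start from $u_0=v_0=0$ and $y_0=x_0$, and set
\begin{align}
v_{k+1}&=u_k-\gamma_k(A_ku_k+\zeta_{k+1}),\label{v}\\
d_k&=-\gamma_k(\nabla\phi(x_k)-A_ku_k)+a_k(H(x_k)+M_{k+1}),\label{d}\\
u_{k+1}&=\frac{v_{k+1}}{1+\gamma^{-0.46}|d_k|},\qquad y_{k+1}=x_{k+1}-u_{k+1}.\label{u}
\end{align}
We do this for $k<\tau$, where $\tau=\min\{k:k=m\text{ or }|v_k|>\gamma^{0.47}\}$. For these $k$ we have $|u_k|\le\gamma^{0.47}$ and $y_k\in B'$. Since $x_{k+1}=y_k+d_k+v_{k+1}$,
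\begin{equation}\label{leak}
|y_{k+1}-y_k-d_k|=|v_{k+1}-u_{k+1}|\le\gamma^{0.01}|d_k|\qquad\text{if }|v_{k+1}|\le\gamma^{0.47}.
\end{equation}
So the damping in (\ref{u}) hardly affects $y$. We show next that it is strong enough to pay for the change of norm in (\ref{n3}).

\begin{lem}\label{good}
With overwhelming probability, $\tau=m$ and the following hold.
\begin{enumerate}[label=(\roman*)]
\item $|v_{k+1}|\le\gamma^{0.47}$ and $|x_{k+1}-x_k|\le\gamma^{1/2}$ for all $k<m$.
\item $\sum_{k<m}|u_k|^4\le C$ and $\sum_{k<m}s_k|M_{k+1}|^2\le C$.
\item For all $l\le m$, the sums $\sum_{k<l}a_kM_{k+1}$ and $\sum_{k<l}\big(v_{k+1}v_{k+1}^T-\E_k[v_{k+1}v_{k+1}^T]\big)$ have norm at most $\gamma^{0.4}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $k<\tau$, and write $F_k=F_{J_k}$ and $h=v_{k+1}-u_k$. By Lemma \ref{root}, and since $|u_k|^2\le\mu$,
\[
\Gamma(x_k)\preceq C\big(J_k^TJ_k+|u_k|^2I\big)\preceq CA_k .
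\]
Therefore
\begin{equation}\label{hA}
\E_k[h^TA_k^{-1}h]=\gamma_k^2\big(u_k^TA_ku_k+\operatorname{tr}(A_k^{-1}\Gamma(x_k))\big)\le C\gamma^2 .
\end{equation}
Also $\E_k|h|^q\le C_q\gamma^q$, so $\E_k[|h|^{2r-2}h^TA_k^{-1}h]\le C\gamma^{2r}/\mu\le C\gamma^{r+1}$. From (\ref{n1}), (\ref{n2}) and Young's inequality,
\begin{align}
\E_kF_k(v_{k+1})&\le F_k(u_k)-\gamma_k|u_k|^{2r}+C\gamma^2|u_k|^{2r-2}+C\gamma^{r+1}\nonumber\\
&\le F_k(u_k)-\tfrac12\gamma_k|u_k|^{2r}+C\gamma^{r+1}.\label{drift}
\end{align}
If $k+1<\tau$, then $|J_{k+1}-J_k|\le C|d_k|$ by (\ref{leak}). As $\mu^{-3/4}=\gamma^{-0.45}$, inequality (\ref{n3}) gives
\[
F_{k+1}(u_{k+1})\le\Big(\frac{1+C\gamma^{-0.45}|d_k|}{1+\gamma^{-0.46}|d_k|}\Big)^{2r}F_k(v_{k+1})\le F_k(v_{k+1}),
\]
once $\gamma$ is small in terms of $r$. Let $D_{k+1}=(F_k(v_{k+1})-\E_kF_k(v_{k+1}))1_{k<\tau}$. Summing (\ref{drift}), and using $u_0=0$ and $F_k\ge0$, we get
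\begin{equation}\label{sum}
\tfrac12\sum_{k<\tau}\gamma_k|u_k|^{2r}\le CN\gamma^{r+1}+\sum_{k<N}D_{k+1}.
\end{equation}

\emph{Proof of (i).} Taking expectations in (\ref{sum}) gives $\E_0\sum_{k<\tau}|u_k|^{2r}\le C\gamma^{r-2}$. So the probability that $|u_k|>\gamma^{0.49}$ for some $k<\tau$ is at most $C\gamma^{0.02r-2}$, and $r$ is arbitrary. By (A2) and a union bound, with overwhelming probability we also have $|\zeta_{k+1}|,|M_{k+1}|\le\gamma^{-0.01}$ for all $k<\tau$. On these events $|v_{k+1}|\le2\gamma^{0.49}$ for $k<\tau$. This forces $\tau=m$ and gives (i).

For the other parts we use the following consequence of (F4) and $N\le C\gamma^{-2}$. Suppose that $N$ martingale differences have conditional variances summing to at most $C\lambda^2$, and that each has $L^q$ norm at most $C_q\lambda$ for every $q$. Then, with overwhelming probability, all their partial sums are at most $\gamma^{-0.01}\lambda$ in norm. All martingales below are stopped at $\tau$.

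\emph{Proof of (ii).} Take $r=2$. The Cauchy--Schwarz inequality in the integral defining $DF_k$, together with (\ref{n2}), gives
\[
|F_k(v_{k+1})-F_k(u_k)|\le2|u_k|^3\mu^{-1/2}(h^TA_k^{-1}h)^{1/2}+C\mu^{-1}(|u_k|^2+|h|^2)|h|^2 .
\]
By (\ref{hA}), the first term has conditional $L^2$ norm at most $C\gamma^{1.41-0.3+1}=C\gamma^{2.11}$. Its conditional $L^q$ norm is at most $C_q\gamma^{1.81}$, and that of the second term is at most $C_q\gamma^{2.34}$. We may therefore take $\lambda=\gamma^{1.11}$ for $\{D_k\}$. The right side of (\ref{sum}) is then at most $C\gamma$, which proves the first bound. For the second, apply the same fact to $s_k(|M_{k+1}|^2-\E_k|M_{k+1}|^2)$ with $\lambda=\gamma^{1/2}$, noting that $\sum s_k^2\le C\gamma$.

\emph{Proof of (iii).} For the first sum take $\lambda=\gamma^{1/2}$. The terms of the second have conditional $L^q$ norm at most $C_q(\gamma|u_k|+\gamma^2)\le C_q\gamma^{1.47}$, so we may take $\lambda=\gamma^{0.47}$.
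\end{proof}

Call a realization of a run \emph{good} if it satisfies the conclusions of Lemma \ref{good}. The next two lemmas are deterministic. Write $\phi_k=\phi(y_k)$ and $g_k=\nabla\phi(y_k)$, and take $\psi$ from (F1) on $B'$. Let $k_*$ be the first index with $\phi_k\le\eps$, or $m$ if there is none.

\begin{lem}\label{energy}
There is $\phi_*>0$ such that every good run with $\phi(x_0)\le\phi_*$ satisfies
\begin{gather}
\max_{k\le m}\phi_k\le\phi(x_0)+C\eps,\label{e1}\\
t_{k_*}+\sum_{k<k_*}\gamma_k|g_k|\le C\big(\psi(\phi(x_0))+\psi(\eps)\big),\label{e2}\\
\phi_m+\sum_{k_*\le k<m}\gamma_k|g_k|^2\le C\eps\qquad\text{if }k_*<m.\label{e3}
\end{gather}
\end{lem}

\begin{proof}
Expand $\nabla\phi(y_k+u_k)$ in (\ref{d}) and use Lemma \ref{root}. This gives
\begin{equation}\label{taylor}
d_k=-\gamma_kg_k-\tfrac12\gamma_k\nabla^3\phi(y_k)[u_ku_k^T]+a_k(H(x_k)+M_{k+1})+O\big(\gamma_k(\sqrt{\phi_k}+\mu+|u_k|^2)|u_k|\big).
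\end{equation}
Put $\omega_k=|u_k|^2+\eps(1+|M_{k+1}|)$. Using $\mu^2\le\eps$, (\ref{steps}) and Lemma \ref{good}(ii), we find
\begin{equation}\label{force}
|d_k+\gamma_kg_k|\le C\gamma_k(\phi_k+\omega_k),\qquad \sum_{k<m}\gamma_k\omega_k^2\le C\eps .
\end{equation}
By (F1), we can choose $\phi_*$ so that $\phi_k\le2\phi_*$ implies $\max(C,1)\,\phi_k\le|g_k|/8$. For such $k$, (\ref{leak}) yields
\[
|y_{k+1}-y_k+\gamma_kg_k|\le\gamma_k(|g_k|/4+C\omega_k).
\]
Both points lie in $B'$, where $\nabla\phi$ is Lipschitz. Hence, for small $\gamma$,
\begin{equation}\label{desc}
\phi_{k+1}\le\phi_k-\tfrac12\gamma_k|g_k|^2+C\gamma_k\omega_k^2 .
\end{equation}
By induction, $\phi_k\le\phi(x_0)+C\eps\le2\phi_*$ for all $k\le m$. This is (\ref{e1}). Summing (\ref{desc}) from $k_*$ gives (\ref{e3}).

For $k<k_*$ we have $\psi'(\phi_k)\le\psi'(\eps)\le\psi(\eps)/\eps$. Concavity of $\psi$, (\ref{desc}) and (F1) then give
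\[
\psi(\phi_{k+1})\le\psi(\phi_k)-\tfrac12\gamma_k|g_k|+C\,\frac{\psi(\eps)}{\eps}\,\gamma_k\omega_k^2 .
\]
Summing bounds $\sum_{k<k_*}\gamma_k|g_k|$ as claimed. For these $k$ we also have $\eps<\phi_k\le|g_k|$, so $s_k\le L\gamma_k|g_k|$. This bounds $t_{k_*}$.
\end{proof}

\begin{lem}\label{limit}
Consider a sequence of good runs with $\eps\to0$, $\phi(x_0)\to0$ and $\max_{k<N}|\gamma_k^2/s_k-\rho|\to0$. Along a subsequence, $t_m\to T'\le T$ and $\bar x(t\wedge t_m)\to z(t\wedge T')$ uniformly in $t$, where $z$ is a solution of (\ref{incl}) on $[0,T']$.
\end{lem}

\begin{proof}
Define the rescaled restoring force and fluctuation matrix by
\[
w_k=1_{k\ge k_*}\,\frac{\gamma_k}{s_k}\,g_k,\qquad S_k=\frac{\gamma_k}{s_k}\,u_ku_k^T .
\]
By (\ref{e3}), (\ref{steps}), Lemma \ref{good}(ii) and $\gamma_k^2\le s_k$,
\begin{equation}\label{L2}
\sum_{k<m}s_k\big(|w_k|^2+|S_k|^2\big)\le C .
\end{equation}
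With (\ref{e2}) and (\ref{force}), this shows that $\sum\gamma_k|g_k|$, $\sum\gamma_k|u_k|^2$ and $\sum|d_k|$ are bounded.

\emph{Compactness.} By (\ref{leak}) and (\ref{taylor}),
\begin{equation}\label{yeq}
y_{k+1}-y_k=a_kH(x_k)-s_k\big(\tfrac12\nabla^3\phi(y_k)[S_k]+w_k\big)+a_kM_{k+1}+e_k,
\end{equation}
where the Cauchy--Schwarz inequality gives
\[
\sum_{k<m}|e_k|\le\sum_{k<k_*}\gamma_k|g_k|+C\gamma^{0.01}+C\Big(\sum_{k<m}\gamma_k(\phi_k+\mu^2+|u_k|^4)\Big)^{1/2}.
\]
The first term tends to zero by (\ref{e2}). So does the last, because
\[
\sum\gamma_k\phi_k\le\psi(\max_k\phi_k)\sum\gamma_k|g_k|\to0,\qquad
\sum\gamma_k\mu^2\le C\gamma^{1.2}/\eps\le C\gamma^{0.2},\qquad
\sum\gamma_k|u_k|^4\le C\gamma .
\]
Regard $w_k$ and $S_k$ as step functions on the intervals $[t_k,t_{k+1})$, equal to zero after $t_m$. Pass to a subsequence along which $x_0$ and $t_m$ converge and these functions converge weakly in $L^2$, to $w$ and $S$.

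We have $\max_k|x_k-y_k|\to0$. By (\ref{yeq}) and Lemma \ref{good}(iii), the path $\bar x(\cdot\wedge t_m)$ is therefore uniformly close to the primitive of a function bounded in $L^2$. By the Arzel\`a--Ascoli theorem, a further subsequence converges uniformly to a curve $z$. It lies in $\SA$ by (\ref{e1}). Passing to the limit in the sums of (\ref{yeq}) gives, for $t\le T'$,
\begin{equation}\label{zint}
z(t)=z(0)+\int_0^t\Big((1-\rho)H(z)-\tfrac12\nabla^3\phi(z)[S]-w\Big)\,dt' .
\end{equation}

\emph{Identification of $S$.} From (\ref{v}),
\[
\E_k[v_{k+1}v_{k+1}^T]-u_ku_k^T=-s_k(A_kS_k+S_kA_k)+\gamma_k^2\,\Gamma(x_k)+\gamma_k^2A_ku_ku_k^TA_k .
\]
Sum this over $k<l$. The left side tends to zero uniformly in $l\le m$. Indeed, Lemma \ref{good}(iii) lets us drop $\E_k$. By (\ref{leak}) and the bound on $\sum|d_k|$, we may then replace $v_{k+1}$ by $u_{k+1}$. What remains telescopes to $u_lu_l^T\to0$. On the right, the last term contributes $O(\gamma^{0.94})$, and $A_k$ converges uniformly to $\nabla^2\phi(z)$ by Lemma \ref{root}. Hence
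\[
\nabla^2\phi(z)\,S+S\,\nabla^2\phi(z)=\rho\,\Gamma(z)\qquad\text{for almost every }t\le T'.
\]

\emph{Identification of $w$.} Let $w^j$ be the step function of the $j$-th run. For each $t<T'$, the vector $w^j(t)$ is a nonnegative multiple of $\nabla\phi$ at a point tending to $z(t)$. By the definition of $\NC$,
\[
\operatorname{dist}\big(w^j(t),\NC(z(t))\big)=\theta_j(t)\,|w^j(t)|,\qquad 0\le\theta_j\le1,\quad\theta_j(t)\to0 .
\]
These functions are measurable, since $\NC$ is definable on $\SA\cap B$. Their integrals tend to zero by (\ref{L2}), the Cauchy--Schwarz inequality and dominated convergence. The functional $v\mapsto\int_0^{T'}\operatorname{dist}(v,\NC(z))\,dt$ is convex and continuous on $L^2$, hence weakly lower semicontinuous. So $w\in\NC(z)$ almost everywhere. Lemma \ref{geom}(i) now turns (\ref{zint}) into (\ref{incl}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
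(a) Under (A4), $s_k$ is of order $k^{-\nu}$ for some $\nu\le1$. A window of duration $T$ that starts at index $k$ thus ends before index $Ck$. So it is a run whenever $x_k\in B$, with $L$ independent of $k$, and its parameter $\eps=s_k/\gamma_k$ tends to zero. By Lemma \ref{good} and the Borel--Cantelli lemma, almost surely all but finitely many of these runs are good. This holds simultaneously for all integers $T$ and all balls of integer radius about the origin.

On $\mathcal E$, choose such a ball containing all the iterates. Apply Lemma \ref{limit} to the runs that start at the last grid time before $\tau_j$, with an integer duration larger than $T$. The difference between that grid time and $\tau_j$ tends to zero, and the limit is continuous. This proves (a).

(b) Take $B$ to contain the given ball in its interior. In Lemma \ref{limit}, a limit $z$ with $z(0)=p$ stays in the interior of $B$, so $T'=T$. Arguing by contradiction, for every $\eta>0$ there is $\delta>0$ with the following property. For all sufficiently late schemes in the sequence, every good run with $|x_0-p|\le\delta$ stays within $\eta$ of a solution starting at $p$. The probability of such a run tends to one.
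\end{proof}

\begin{rem}
One cannot expect a unique limit in general. Take $\phi(u,v)=u^2v^2$, $H=(1,1)$ and $\rho=0$. Starting points that tend slowly enough to the origin along either positive half-axis produce a limit that leaves along that axis. We do not claim that every solution of (\ref{incl}) arises as a limit.
\end{rem}

\section{Limit Points and Sampled Losses}

\subsection{Gradient fields}

We now add one more assumption.
\begin{enumerate}[label=(A5)]
\item $H=-\nabla\Psi$ for a tame $C^1$ function $\Psi$, and $\Gamma=\sigma^2\nabla^2\phi$ on $\SA$ for a constant $\sigma\ge0$.
\end{enumerate}
Define
\[
R=(1-\rho)\Psi+\frac{\rho\sigma^2}{4}\,\Delta\phi,\qquad \Lambda=\{p\in\SA:-\nabla R(p)\in\NC(p)\}.
\]
For plain SGD, $R=\frac14\operatorname{tr}\Gamma$ on $\SA$, a quarter of the total noise variance.

Taking $S=\frac12\rho\sigma^2I$ in Lemma \ref{geom}(i) turns (\ref{incl}) into $\dot z\in-\nabla R(z)-\NC(z)$. By Lemma \ref{geom}(ii), every solution then satisfies
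\begin{equation}\label{lyap}
\frac{d}{dt}R(z)=-|\dot z|^2\qquad\text{almost everywhere}.
\end{equation}
So a solution along which $R$ is constant for a positive time is at rest at a point of $\Lambda$. Each point of $\Lambda$ is critical for $R$ on its stratum. Hence $R(\Lambda\cap B)$ is finite for every ball $B$, by (F2). We can now use the Lyapunov argument familiar from \cite{BHS,DDKL}.

\begin{thm}\label{select}
Suppose (A1)--(A5) hold. Almost surely on $\mathcal E$, the sequence $R(x_k)$ converges and every limit point of $\{x_k\}$ lies in $\Lambda$.
\end{thm}

\begin{proof}
Let $B$ contain the iterates. Suppose that $R(x_k)$ does not converge. Choose $c<c'$ strictly between its lower and upper limits, with $c\notin R(\Lambda\cap B)$. There are times $\tau_j<\tau_j'$ with $\tau_j\to\infty$ such that $R(\bar x)$ equals $c$ at $\tau_j$, equals $c'$ at $\tau'_j$, and is at least $c$ in between.

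By Theorem \ref{main}(a), we may assume that $\bar x(\tau_j+\cdot)$ converges on $[0,1]$ to a solution $z$. By (\ref{lyap}), $R(z)\le c$, so $\tau_j'>\tau_j+1$ for large $j$. Therefore $R(z)\equiv c$ and $z(0)\in\Lambda$, contrary to the choice of $c$.

Thus $R(x_k)$ converges. If $x_{k_j}\to p$, then $R$ is constant along any limit of $\bar x(t_{k_j}+\cdot)$. Hence $p\in\Lambda$.
\end{proof}

The next theorem shows that $\mathcal E$ is likely if the scheme starts near $\SA$ with small steps.

\begin{thm}\label{stable}
Suppose (A1)--(A4) hold and $p\in\SA$. Assume either that $\SA$ is compact, or that (A5) holds and $\SA\cap\{R\le c\}$ is compact for some $c>R(p)$. Then $p$ has a neighborhood $V$ such that, for every $q$ and all $k\ge1$,
\[
\mathbb P(\mathcal E\,|\,\F_k)\ge1-C_qk^{-q}\qquad\text{on }\{x_k\in V\}.
\]
\end{thm}

\begin{proof}
Consider the second case. Let $B$ contain $\SA\cap\{R\le c\}$ in its interior. Lowering $c$ slightly, assume $c\notin R(\Lambda\cap B)$. Put $V_\delta=\{x\in B:\phi(x)\le\delta,\ R(x)\le c\}$ and take $T=1$.

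\emph{Claim.} For small $\delta$, every sufficiently late good run that starts in $V_\delta$ stays in $B$ and has $R(x_m)<c$.

Otherwise there are counterexamples with $\delta\to0$ and $\eps\to0$. By Lemma \ref{limit}, a subsequence converges to a solution $z$ with $R(z(0))\le c$. By (\ref{lyap}), $z$ stays in the interior of $B$. So the runs eventually stay in $B$, and $T'=1$. Also $R(z(1))<c$, since otherwise $z$ would be at rest at a point of $\Lambda$ with value $c$. This contradiction proves the claim.

Decrease $\delta$ so that $\delta\le\phi_*$ and (\ref{e2}) forces $k_*<m$ for late runs. Then (\ref{e3}) and Lemma \ref{good}(i) give $\phi(x_m)\le C(\eps+\gamma^{0.47})$. So late good runs lead from $V_\delta$ back to $V_\delta$, and the values of $\phi$ at their endpoints tend to zero. By (\ref{e1}), the values in between tend to zero too. Hence, for large $k$, the event $\mathcal E$ occurs if $x_k\in V_\delta$ and all runs starting at index $k$ or later are good. Lemma \ref{good} and a union bound give the estimate. If $\SA$ is compact, the same proof works with all conditions on $R$ deleted.
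\end{proof}

\subsection{Sampled losses}

Suppose the noisy gradient in (\ref{alg}) is $\nabla_x\ell(x_k,\xi_{k+1})$, where the $\xi_k$ are identically distributed, $\xi_{k+1}$ is independent of $\F_k$, and $\phi(x)=\E\,\ell(x,\xi)$. Then (A3) follows from the usual Bernstein condition, which is called relatively finite variance in singular learning theory \cite{Wat}.

\begin{prop}\label{bern}
Let $\phi\ge0$ be $C^4$ and let $x\mapsto\ell(x,\cdot)$ be a $C^2$ map into $L^2$. If $\operatorname{Var}\ell(x,\xi)\le C\phi(x)$ on each ball, then (A3) holds.
\end{prop}

\begin{proof}
Put $Y(x)=\ell(x,\cdot)-\phi(x)\in L^2$ and let $|v|=1$. Then $(v^T\Gamma(x)v)^{1/2}=\|DY(x)v\|$, which is locally Lipschitz in $x$, uniformly in $v$. For $x$ in a ball and bounded $t>0$, Taylor's formula and $\phi\ge0$ give
\begin{gather*}
t\|DY(x)v\|\le\|Y(x+tv)\|+\|Y(x)\|+Ct^2,\\
\phi(x+tv)\le\phi(x+tv)+\phi(x-tv)\le2\phi(x)+t^2v^T\nabla^2\phi(x)v+Ct^4 .
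\end{gather*}
Square the first inequality and use $\|Y\|^2\le C\phi$. This yields
\[
v^T\Gamma(x)v\le K\,v^T\nabla^2\phi(x)v+C\big(\phi(x)/t^2+t^2\big).
\]
Take $t=\phi(x)^{1/4}$, or let $t\to0$ if $\phi(x)=0$.
\end{proof}

\begin{example}[Noisy constraints and label noise]\label{ex:label}
Let $c_1,\dots,c_l$ be tame $C^4$ functions with a common zero, and let $\phi=\frac1{2l}\sum_ic_i^2$. At each step, draw $i$ uniformly and observe $c_i(x_k)+e$. The error $e$ is independent and centered, with variance $\sigma^2$ and finite moments of all orders. The noisy gradient $(c_i+e)\nabla c_i$ comes from $\ell=\frac12c_i^2+ec_i$, so Proposition \ref{bern} applies. On $\SA$,
\[
\Gamma=\frac{\sigma^2}{l}\sum_i\nabla c_i\nabla c_i^T=\sigma^2\nabla^2\phi .
\]
No constraint qualification is needed. The $c_i$ may be the training residuals of a network with analytic activations. Moreover, every closed definable set is the zero set of a definable $C^4$ function \cite{vdDM}.

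If we minimize a tame $\Psi$ with $a_k=\kappa\gamma_k^2$, then $R$ is a multiple of $\Psi+\frac{\sigma^2}{4\kappa}\Delta\phi$. So errors in measuring the constraints change the objective. This bias disappears when $\gamma_k^2=o(a_k)$.
\end{example}

\begin{example}[Singular statistical models]\label{ex:ml}
Let $\pi_x$ be positive probability densities, and let the data have density $\pi_{x^*}$. Put $\ell=\log(\pi_{x^*}/\pi_x)$. Then $\phi$ is the Kullback--Leibler divergence and $\SA$ is the set of true parameters. Suppose $\phi$ is tame, and $\ell$ is $C^4$ in $x$ with derivatives of orders $0$ to $4$ bounded on balls, uniformly in $\xi$. Then $\phi=\E[e^{-\ell}-1+\ell]\ge c\,\E\ell^2$ on each ball, so Proposition \ref{bern} applies. On $\SA$, both $\Gamma$ and $\nabla^2\phi$ equal the Fisher information $I(x)$. Thus Theorems \ref{main} and \ref{select} apply to online maximum likelihood with $0<\beta\le1/2$, and $R=\frac14\operatorname{tr}I$ on $\SA$. No condition on the rank of $I$ is needed.
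\end{example}

\begin{example}[Motion along a singular edge]\label{ex:cusp}
In Example \ref{ex:label}, take coordinates $(u,v,w,y)$ and
\[
c_1=u^2-v^3,\qquad c_2=ye^{(v-w)/2},\qquad \sigma^2=8,\qquad a_k=0 .
\]
On $\SA$ we have $R=4v^3+9v^4+e^{v-w}$. On the two smooth sheets, where $v>0$, the inclusion reads
\[
\dot v=-\frac{12v^2+36v^3+e^{v-w}}{1+9v/4},\qquad \dot w=e^{v-w}.
\]
Here $\frac{d}{dt}e^w\ge1$, and $\dot v\le-c\dot w$ for some $c>0$ depending on $v(0)$. So $v$ reaches the cuspidal edge $v=0$ in finite time, and it cannot leave. Since $|\partial_w\phi|\le\phi=o(|\nabla\phi|)$, the cone $\NC$ is orthogonal to the edge. The motion therefore continues along the edge with $\dot w=e^{-w}$. The solution is unique, and Theorem \ref{main}(b) gives convergence to it on every bounded time interval.
\end{example}

\begin{example}[Overparametrized factorization]\label{ex:mf}
Let $U,V\in\R^{d\times r}$, and let $X\in\R^{d\times d}$ have rank less than $\min(r,d)$. Apply Example \ref{ex:label} to the entries of $d(UV^T-X)$, with $\sigma>0$, $a_k=0$ and $0<\beta\le1/2$. Then
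\[
\phi=\tfrac12\|UV^T-X\|_F^2,\qquad \Delta\phi=d\big(\|U\|_F^2+\|V\|_F^2\big).
\]
Theorem \ref{stable} applies at every point of $\SA$. For every $Q\in\R^{r\times r}$, the vector $(UQ,-VQ^T)$ is orthogonal to $\nabla\phi$ everywhere, and hence to $\NC$. So points of $\Lambda$ satisfy $U^TU=V^TV$, which forces $\operatorname{rank}U=\operatorname{rank}V=\operatorname{rank}X$. By Theorem \ref{select}, almost surely on $\mathcal E$ the surplus rank vanishes in the limit. The Hessian has rank $d^2-(d-\operatorname{rank}U)(d-\operatorname{rank}V)$ on $\SA$. This is not locally constant at any such point, so the Morse--Bott condition fails at every limit point.
\end{example}

\begin{example}[Failure without domination]\label{ex:fail}
Let $\phi(y,w)=e^{\kappa w}y^{2j}$ with $j\ge2$ and $\kappa=\pm1$. Take a constant step $\gamma$, $a=0$, $x_0=0$, and noise consisting of independent random signs $\xi_k$ in the $y$ coordinate. The set $\SA$ is a line and the noise is normal to it, but (A3) fails. Direct calculation shows that the increment of $w_k-\kappa y_k^2/4j$ is
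\[
\frac{\kappa\gamma}{2j}\,y_k\xi_{k+1}-\frac{\kappa\gamma^2}{4j}\big(\partial_y\phi(x_k)+\xi_{k+1}\big)^2 .
\]
Stop at time $T$ or on leaving a large ball. For $|y_k|$ to rise from $\delta$ to $2\delta$ in $l$ steps, the sum of the corresponding terms $\gamma\xi_k$ must exceed $\delta/2+c\gamma l$ in absolute value, where $c>0$ depends on $\delta$. By Hoeffding's inequality and a union bound, $\max_k|y_k|\to0$ in probability. The martingale term above then vanishes in the limit, and $w$ converges to the solution of $\dot w=-\kappa/4j$.

All derivatives of $\phi$ of order less than $2j$ vanish on $\SA$, for both values of $\kappa$. So without (A3), no formula using $\Gamma$ and a fixed number of derivatives of $\phi$ on $\SA$ can give the drift.
\end{example}

\section{Conclusions}

For tame $C^4$ losses and noise satisfying (A2) and (A3), the drift known from the Morse--Bott case governs the motion on every stratum of the constraint set. We leave three questions open.

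\begin{enumerate}[label=(\roman*)]
\item \emph{Choice of branch.} Where (\ref{incl}) has several solutions, one would like to know which of them the scheme follows, and with what probabilities.

\item \emph{Finer asymptotics.} Theorem \ref{select} locates the limit points. It does not show that there is only one, or that they are local minimizers of $R$ on $\SA$.

\item \emph{Undominated noise.} Example \ref{ex:fail} shows that higher order features of the singularity then matter, in line with the picture of \cite{Larsson} for isotropic noise. A limit theorem for general covariances would have to account for them.
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{AW} A. Alacaoglu and S. J. Wright, Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints, arXiv:2311.00678.

\bibitem{ABRS} H. Attouch, J. Bolte, P. Redont and A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems, \emph{Math. Oper. Res.} 35 (2010).

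\bibitem{BHS} M. Bena\"im, J. Hofbauer and S. Sorin, Stochastic approximations and differential inclusions, \emph{SIAM J. Control Optim.} 44 (2005).

\bibitem{BGVV} G. Blanc, N. Gupta, G. Valiant and P. Valiant, Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process, \emph{COLT} (2020).

\bibitem{CHH} S. Chen, Y. He and W. Huang, Retractions by alternating projections, arXiv:2605.17384.

\bibitem{DML} A. Damian, T. Ma and J. D. Lee, Label noise SGD provably prefers flat global minimizers, \emph{NeurIPS} (2021).

\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee, Stochastic subgradient method converges on tame functions, \emph{Found. Comput. Math.} 20 (2020).

\bibitem{vdDM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996).

\bibitem{FP} C. Fefferman and D. H. Phong, On positivity of pseudo-differential operators, \emph{Proc. Natl. Acad. Sci. USA} 75 (1978).

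\bibitem{Guan} P. Guan, $C^2$ a priori estimates for degenerate Monge--Amp\`ere equations, \emph{Duke Math. J.} 86 (1997).

\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press (1980).

\bibitem{Katz} G. S. Katzenberger, Solutions of a stochastic differential equation forced onto a manifold by a large drift, \emph{Ann. Probab.} 19 (1991).

\bibitem{Kur} K. Kurdyka, On gradients of functions definable in o-minimal structures, \emph{Ann. Inst. Fourier} 48 (1998).

\bibitem{Larsson} M. Larsson, Langevin dynamics along the zero set of real-analytic potentials, arXiv:2608.09840.

\bibitem{LWA} Z. Li, T. Wang and S. Arora, What happens after SGD reaches zero loss? A mathematical framework, \emph{ICLR} (2022).

\bibitem{Loi} T. L. Loi, Thom stratifications for functions definable in o-minimal structures on $(\R,+,\cdot)$, \emph{C. R. Acad. Sci. Paris S\'er. I} 324 (1997).

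\bibitem{MB} A. S. Mathkar and V. S. Borkar, Nonlinear gossip, \emph{SIAM J. Control Optim.} 54 (2016).

\bibitem{RM} H. Robbins and S. Monro, A stochastic approximation method, \emph{Ann. Math. Statist.} 22 (1951).

\bibitem{Sch} S. Schechtman, The gradient's limit of a definable family of functions admits a variational stratification, arXiv:2402.08272.

\bibitem{Shah} S. M. Shah, Stochastic approximation on Riemannian manifolds, arXiv:1711.10754.

\bibitem{SSP} A. Shalova, A. Schlichting and M. Peletier, Singular-limit analysis of gradient descent with noise injection, arXiv:2404.12293.

\bibitem{Wat} S. Watanabe, \emph{Mathematical Theory of Bayesian Statistics}, CRC Press (2018).

\end{thebibliography}

\end{document}
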